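# EXACT RATES FOR GENERALIZED ADAPTIVE MOMENT ESTIMATION WITHOUT LIPSCHITZ GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized adaptive moment estimation (Game) is a family of adaptive gradient methods indexed by two exponents $(p,q)$. Its nonconvex convergence theorem requires a Lipschitz gradient and $pq<1$. In this work, we extend the theorem to every objective with a uniformly continuous gradient and to all $pq\le 1$, and we prove a matching lower bound for all non-increasing step sizes. For a $\nu$-Hölder gradient and fixed momentum, the exact worst-case rate of the squared gradient norm is $T^{-\nu(2-pq)/(1+\nu(3-2pq))}$. When $\nu<1$ and $pq<1$, this is polynomially faster than the rate $T^{-\nu/(1+\nu)}$ given by existing analyses of stochastic gradient descent. The bounds also match in their dependence on the dimension. We further show that no uniform guarantee exists for $pq>1$, and that momentum close to one improves the exponent on sufficiently rough objectives. All results apply to AMSGrad and PAdam.

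## 1 INTRODUCTION

Adaptive gradient methods modify stochastic gradient descent (SGD) by giving each coordinate its own learning rate. After AdaGrad (Duchi et al. (2011)) and Adam (Kingma & Ba (2015)), AMSGrad (Reddi et al. (2018)) made these rates monotone, and PAdam (Chen & Gu (2018)) replaced the square root in them by a power $p$. The article that we build on (Game (2018)) also replaced the second moment by a $q$th moment. Its main result, Theorem 2, bounds the expected squared gradient norm when the objective is $L$-smooth, the stochastic gradients are bounded and $pq<1$. That bound contains a quantity $\|\hat v_1^{-p}\|_1$ which the assumptions do not control, and the case $pq=1$ is posed as an open question.

For Lipschitz gradients, the dependence on the number of iterations $T$ is well understood. Rates of order $T^{-1/2}$, up to logarithms, are known for AMSGrad and PAdam (Zhou et al. (2018); Chen et al. (2018); Alacaoglu et al. (2020)). This order is optimal under bounded variance (Drori & Shamir (2020); Arjevani et al. (2023)). Nonsmooth guarantees exist for AMSGrad under weak convexity (Alacaoglu et al. (2021)) and for Adam with randomly scaled steps (Liu (2026)), both for relaxed notions of stationarity.

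For $\nu$-Hölder gradients, Lei et al. (2019) obtained the rate $T^{-\nu/(1+\nu)}$ for SGD, up to logarithms. Fatkhullin et al. (2025) proved it tight for SGD with polynomial step sizes when the stochastic gradients have only a bounded $(1+\nu)$th moment. Yamada et al. (2026) studied momentum under Hölder smoothness and heavy tails. These three works allow unbounded noise, which the Game theorem does not. The faster rate $T^{-2\nu/(1+3\nu)}$ corresponds to the complexity of the clipped, randomized method of Cutkosky et al. (2023). We know of no earlier work that determines the rate of Game, PAdam or AMSGrad for $\nu<1$.

This paper makes three contributions, which Table 1 summarizes. Firstly, we prove a bound that contains the Game theorem as a special case, includes $pq=1$, does not involve $\hat v_1$, and covers any modulus of continuity of the gradient. Secondly, we show that the resulting complexity is exact for every such modulus. Thirdly, we show that letting the momentum parameter approach one can improve the exponent, and we determine the improved exponent in part of the parameter range.

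Table 1: Bounds on $\mathbb E\|\nabla f\|^2$ with tuned step sizes, where $\theta=pq$

| Analysis | Method | Gradient | Bound |
|---|---|---|---|
| Game (2018) | Game, $\theta<1$ | Lipschitz | $O(T^{-1/2}+\Vert\hat v_1^{-p}\Vert_1/T)$ |
| Lei et al. (2019); Fatkhullin et al. (2025) | SGD, unbounded noise | $\nu$-Hölder | $\tilde O(T^{-\nu/(1+\nu)})$ |
| Corollary 2 | Game, $\theta\le1$, fixed $\beta_1$ | $\nu$-Hölder | $\Theta(T^{-\nu(2-\theta)/(1+\nu(3-2\theta))})$ |
| Corollary 3 | Game, $\theta\le1$, tuned $\beta_1$ | $\nu$-Hölder, with $\nu\le\frac{\theta}{4-2\theta}$ or $\theta=1$ | $\Theta(T^{-\nu(2-\theta)/(1+\nu)})$ |
| Theorem 2(iii) | Game, $\theta>1$ | any modulus | $\Omega(1)$ |

## 2 PROBLEM SETUP

We write $\|\cdot\|$ for the Euclidean norm and $g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$. Products, powers, maxima and inequalities of vectors are element-wise, and $0^0=1$. The problem is

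$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi[f(x;\xi)].\tag{1}$$

**Assumption 1.** *The function $f$ is continuously differentiable and $f(x_1)-\inf f\le\Delta$, where $\Delta>0$. The samples $\xi_t$ are i.i.d., $\mathbb E\nabla f(x;\xi)=\nabla f(x)$, and $\|\nabla f(x;\xi)\|_\infty\le G$.*

We put $\Gamma=G\sqrt d$. For $L>0$ and $b\ge0$, we call $f$ *$(L,b)$-smooth* if

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|+b\quad\text{for all }x,y.\tag{2}$$

The case $b=0$ is ordinary $L$-smoothness.

A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$. We call $f$ *$\omega$-smooth* if $\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)$. Every uniformly continuous gradient on $\mathbb R^d$ has a modulus, and the Hölder case is $\omega(s)=Hs^\nu$ with $0<\nu\le1$. By concavity,

$$\omega(R)\min\{1,s/R\}\le\omega(s)\le\omega(R)(1+s/R)\qquad(R>0).\tag{3}$$

Hence an $\omega$-smooth function is $(b/\omega^{-1}(b),\,b)$-smooth for every $b>0$. We denote by $\mathcal P$ the class of $\omega$-smooth problems that satisfy Assumption 1.

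## 3 GAME ON ROUGH OBJECTIVES

Let $p\ge0$, $q>0$ and $\beta_1,\beta_2\in[0,1)$. Starting from $m_0=\hat v_0=0$, Game computes $g_t=\nabla f(x_t;\xi_t)$ and

$$\begin{aligned}m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\\ \hat v_t&=\max\{\hat v_{t-1},\ \beta_2\hat v_{t-1}+(1-\beta_2)|g_t|^q\},\\ x_{t+1}&=x_t-\alpha_t\hat v_t^{-p}m_t.\end{aligned}\tag{4}$$

A coordinate whose gradients have all been zero does not move. The step sizes are deterministic and positive, and $x_{out}$ is uniform on $\{x_1,\dots,x_T\}$. Omitting $x_1$, as Game (2018) does, costs at most a factor $T/(T-1)$. We abbreviate

$$\theta=pq,\qquad h=1-\beta_1,\qquad \kappa=(1-\beta_2)^{-p}.$$

Two informal observations guide the analysis. Firstly, the usual Hölder argument charges an error of order $\alpha^{1+\nu}$ to every step. This overstates the cost of bounded noise, because $f$ is uniformly close to a function whose curvature is bounded above. Measuring progress on that function turns the roughness of $f$ into a gradient error of size $b$.

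Secondly, Game amplifies such an error. A coordinate whose gradients have size $c$ changes $f$ by about $\alpha c^{2-\theta}$ per step. A coordinate with slope $\epsilon$ that has once seen a gradient of order $G$ changes $f$ by only about $\alpha G^{-\theta}\epsilon^2$. An error of norm $b$, spread over $d$ coordinates, can therefore cancel the descent once $\Gamma^\theta b^{2-\theta}$ reaches $\epsilon^2$. For $\theta\le1$ we accordingly define

$$b_\epsilon=\epsilon\,(\epsilon/\Gamma)^{\theta/(2-\theta)},\qquad\text{so that}\qquad\Gamma^\theta b_\epsilon^{2-\theta}=\epsilon^2.\tag{5}$$

## 4 CONVERGENCE ANALYSIS FOR GAME

### 4.1 ANALYSIS FOR FIXED MOMENTUM

We first state one lemma for each observation, and then the main upper bound.

**Lemma 1.** *Let $f$ be continuously differentiable and $(L,b)$-smooth. There are measurable maps $\phi:\mathbb R^d\to\mathbb R$ and $u:\mathbb R^d\to\mathbb R^d$ such that $f-b^2/(2L)\le\phi\le f$ and, for all $x,z,z'$,*

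$$\phi(z')\le\phi(z)+\langle u(z),z'-z\rangle+L\|z'-z\|^2,\qquad\|u(z)-\nabla f(x)\|\le L\|z-x\|+7b.\tag{6}$$

**Lemma 2.** *Let $\theta\in[0,1]$, $b\ge0$ and $B=d^{\theta/2}b^{2-\theta}$. Suppose $a,y\in\mathbb R^d$ satisfy $|a|\le A|y|^{1-\theta}$, and put $Q=\sum_i|a_iy_i|$. Then*

$$b^2\|a\|^2\le AB(AB+Q)\qquad\text{and}\qquad b\|a\|\le AB+Q/2.$$

*Proof.* Both lemmas are proved in Appendix A. □

Treating a Hölder gradient as an inexact Lipschitz gradient goes back to Devolder et al. (2014), and SGD with gradient errors is analyzed by Ajalloeian & Stich (2020). Our $\phi$ is an envelope of the kind used by Lasry & Lions (1986) and Azagra et al. (2018). It appears only in the proof.

**Theorem 1** (upper bound). *Let Assumption 1 hold, let $f$ be $(L,b)$-smooth, and let $\theta\le1$ and $\alpha_t=\alpha$. For every $T\ge1$,*

$$\begin{aligned}\mathbb E\|\nabla f(x_{out})\|^2\le{}&\frac{G^\theta(2\Delta+b^2/L)}{\alpha T}+\frac{15\kappa\Gamma^2}{hT}\\&+\frac{12\kappa^2G^\theta L\alpha}{h^2T^{1-\theta}}\,\mathbb E\sum_{i=1}^d\|g_{1:T,i}\|^{2(1-\theta)}+\frac{294\kappa}{h}\,\Gamma^\theta b^{2-\theta}.\end{aligned}\tag{7}$$

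*Proof.* The proof is given in Appendix B. □

**Remark 1.** At $b=0$, (7) implies Theorem 2 of Game (2018) up to an absolute constant. Indeed, that bound is smallest when its free parameter $r$ equals $2\theta-1$, and we have $h^{-2}\le2(1+\beta_1^2/h^2)$ and $\kappa d\le G^\theta\|\hat v_1^{-p}\|_1$. The case $\theta=1$ answers the question raised there. We claim no novelty for the order $T^{-1/2}$ at $b=0$.

For an $\omega$-smooth objective we are free to choose $b$. Define

$$\mathcal T(\epsilon)=\frac{\Delta\Gamma^2}{\epsilon^4}\cdot\frac{b_\epsilon}{\omega^{-1}(b_\epsilon)},\qquad\mathcal S(\epsilon)=\frac{\Delta}{b_\epsilon\,\omega^{-1}(b_\epsilon)}.\tag{8}$$

Both functions are continuous and strictly decreasing, and both tend to infinity as $\epsilon\to0$. They coincide when $\theta=1$.

**Corollary 1.** *Let $\theta\le1$ and let $\epsilon$ be sufficiently small. There is a constant step size for which $\mathbb E\|\nabla f(x_{out})\|^2\le(18\kappa\epsilon/h)^2$ on all of $\mathcal P$ whenever $T\ge\mathcal T(\epsilon)$.*

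*Proof.* Take $b=b_\epsilon$, $L=b/\omega^{-1}(b)$ and $\alpha=G^\theta\epsilon^2/(L\Gamma^2)$. By concavity, $L$ does not decrease as $\epsilon\to0$. Thus $b^2\le\epsilon^2\le L\Delta$ for small $\epsilon$. Since $\|g_{1:T,i}\|\le G\sqrt T$, the four terms of (7) are at most $3$, $15$, $12$ and $294$ times $(\kappa\epsilon/h)^2$. □

**Remark 2.** For plain SGD, a variance bound $\sigma^2$ suffices. Apply (6) with $x=z=x_t$ and $z'=x_{t+1}$, and use $7b\|\nabla f\|\le\frac12\|\nabla f\|^2+\frac{49}2b^2$. For $\alpha\le1/(4L)$, summation gives

$$\mathbb E\|\nabla f(x_{out})\|^2\le\frac{4\Delta+2b^2/L}{\alpha T}+4L\alpha\sigma^2+98b^2.$$

With $b=\epsilon$, single-sample SGD therefore needs $O(\epsilon^{-3-1/\nu})$ steps in the Hölder case, whereas the usual argument gives $O(\epsilon^{-2-2/\nu})$.

### 4.2 MATCHING LOWER BOUNDS

Given $T$ and the step sizes, we say that Game *fails at level $\epsilon$* if some problem in $\mathcal P$ satisfies

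$$\Pr\Big(\min_{t\le T}\|\nabla f(x_t)\|\ge\epsilon\Big)\ge\frac14.$$

**Theorem 2** (lower bounds). *Fix $d\ge4$, $\Delta$, $G$ and a modulus $\omega$. The following statements hold for all sufficiently small $\epsilon$.*

*(i) If $\theta\le1$, there is $C=C(p,q,\beta_1,\beta_2)$ such that Game fails at level $\epsilon$ for every $T\le\mathcal T(C\epsilon)$ and all non-increasing step sizes.*

*(ii) If $\theta\le1$, there is $C=C(p,q,\beta_2)$ such that Game fails at level $\epsilon$ for every $T\le\mathcal S(C\epsilon)$, every $\beta_1$ and all step sizes.*

*(iii) If $\theta>1$, Game fails at level $\epsilon$ for every $T$, every $\beta_1$ and all step sizes, even with exact gradients.*

*The threshold on $\epsilon$ does not depend on $T$ or the step sizes. In (ii) and (iii) it does not depend on $\beta_1$ either.*

*Proof.* The proof is given in Appendix C. □

The hard problem depends on $T$ and on the step sizes. Thus (iii) rules out guarantees that are uniform over $\mathcal P$, but not convergence on a fixed problem.

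Corollary 1 and part (i) together give the exact rate.

**Corollary 2** (exact rate). *Let $d\ge4$ and $\theta\le1$, and define $\epsilon_T$ by $\mathcal T(\epsilon_T)=T$. For all large $T$,*

$$\frac{\epsilon_T^2}{4C^2}\le\inf_{\alpha_1\ge\dots\ge\alpha_T>0}\ \sup_{\mathcal P}\ \mathbb E\|\nabla f(x_{out})\|^2\le\Big(\frac{18\kappa}{h}\Big)^2\epsilon_T^2.$$

*In particular, for $\omega(s)=Hs^\nu$,*

$$\mathcal T(\epsilon)=\frac{\Delta H^{1/\nu}\Gamma^2}{\epsilon^{3+1/\nu}}\Big(\frac\Gamma\epsilon\Big)^{\frac{\theta(1-\nu)}{(2-\theta)\nu}},\qquad\epsilon_T^2=\Theta\Big(T^{-\frac{\nu(2-\theta)}{1+\nu(3-2\theta)}}\Big).\tag{9}$$

The last factor of $\mathcal T(\epsilon)$ in (9) is the worst-case cost of adaptivity. It equals one when $\nu=1$, so the Lipschitz theory cannot detect it. For $\nu=1/2$, the rate is $T^{-2/5}$ for SGD with momentum, $T^{-3/8}$ for the setting $(p,q)=(0.5,1)$ used in Game (2018), and $T^{-1/3}$ for $pq=1$.

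### 4.3 ANALYSIS FOR LARGE MOMENTUM

The constant in Theorem 2(i) depends on $\beta_1$. The next result shows that this dependence cannot be removed in general.

**Theorem 3** (large momentum). *Let $\theta\le1$ and $0<\epsilon\le\Gamma$. Choose*

$$1-\beta_1=h=\frac{\epsilon^2}{\Gamma^2},\qquad\alpha_t=\frac{G^\theta b_\epsilon}{4\kappa\epsilon^2}\min\{\omega^{-1}(b_\epsilon),\ h\,\omega^{-1}(\epsilon)\}.$$

*Then $\mathbb E\|\nabla f(x_{out})\|^2\le144\kappa\epsilon^2$ on all of $\mathcal P$ whenever*

$$T\ge\mathcal S(\epsilon)+\frac{\Delta\Gamma^2}{\epsilon^2b_\epsilon\,\omega^{-1}(\epsilon)}+\frac{\Gamma^4}{\epsilon^4}.\tag{10}$$

*Proof.* The proof is given in Appendix D. □

In the Hölder case, put $k=\theta/(2-\theta)$. The exponents of $1/\epsilon$ in (10) are $(1+k)(1+1/\nu)$, $3+1/\nu+k$ and $4$. When $\nu<1/2$ and $0<\theta<1$, all three are smaller than the exponent $3+1/\nu+k(1/\nu-1)$ in (9). Large momentum then beats every fixed momentum by a power of $T$.

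The first of the three exponents is the largest when $\nu\le k/2$, and it then matches Theorem 2(ii). When $\theta=1$, Corollary 1 already matches Theorem 2(ii). This proves the following.

**Corollary 3.** *Let $d\ge4$, $\theta\le1$ and $\omega(s)=Hs^\nu$. Suppose that $\nu\le\theta/(4-2\theta)$ or $\theta=1$. Then the worst-case rate of Game, optimized over $\beta_1$ and all step sizes, is $\Theta(T^{-\nu(2-\theta)/(1+\nu)})$.*

**Remark 3.** The proofs use the recursion for $\hat v_t$ only through Lemma 3(a) and the two devices of Appendix C.1. These hold unchanged for PAdam and AMSGrad, with $q=2$. All results therefore apply to those methods.

## 5 CONCLUSIONS AND FUTURE WORKS

We have determined the worst-case nonconvex rate of Game with fixed momentum for every modulus of continuity of the gradient. Uniform convergence is possible exactly when $pq\le1$. For Hölder gradients with $\nu<1$, each increase of $pq$ costs a power of $T$. The exact rate with tuned momentum is not settled here outside the range of Corollary 3. Our step sizes also use the problem parameters, and it would be useful to remove that dependence.

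# APPENDIX

Dividing all sample functions by $G$ and multiplying the step sizes by $G^{1-\theta}$ leaves the iterates unchanged. We therefore take $G=1$ throughout, and we write $\beta=\beta_1$.

## A PROOFS OF LEMMAS 1 AND 2

For Lemma 1, define

$$\phi(z)=\inf_y\big\{f(y)+\langle\nabla f(y),z-y\rangle+L\|z-y\|^2\big\}.$$

With $r=\|z-y\|$, integrating (2) gives

$$|f(z)-f(y)-\langle\nabla f(y),z-y\rangle|\le\tfrac L2r^2+br.\tag{11}$$

The expression in braces is thus at least $f(z)+\frac L2r^2-br$, and it equals $f(z)$ at $y=z$. Hence $f-b^2/(2L)\le\phi\le f$, and the minimizers form a nonempty compact set on which $r\le2b/L$.

Let $y$ be the lexicographically smallest minimizer, which is a Borel function of $z$. Put $u(z)=\nabla f(y)+2L(z-y)$. Using this $y$ in the definition of $\phi(z')$ and expanding the square gives the first inequality in (6). The second follows from

$$\|u(z)-\nabla f(x)\|\le L\|y-x\|+b+2Lr\le L\|z-x\|+b+3Lr.$$

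For Lemma 2, we may assume $b>0$. Put $\lambda=b/\sqrt d$. If $|y_i|\le\lambda$, then $a_i^2\le A^2\lambda^{2-2\theta}$. Otherwise $a_i^2\le A\lambda^{-\theta}|a_iy_i|$. Summing over $i$ and multiplying by $b^2$ gives

$$b^2\|a\|^2\le A^2B^2+ABQ\le(AB+Q/2)^2.\qquad\square$$

## B PROOF OF THEOREM 1

Let $M_t=\max_{j\le t}|g_j|$ and $M_0=0$. Let $D_t$ equal $\hat v_t^{-p}$ in coordinates where $M_t>0$, and zero elsewhere. Put $w_t=D_tm_t$, so that $x_{t+1}=x_t-\alpha w_t$.

**Lemma 3.** *Let $\theta\le1$. The following hold in each coordinate.*

*(a) We have $|m_t|\le M_t\le1$. If $M_t>0$, then $M_t^{-\theta}\le D_t\le\kappa M_t^{-\theta}$ and $D_{t+1}\le D_t$.*

*(b) The terms $(D_{t-1}-D_t)M_{t-1}M_t$ are nonnegative and their sum is at most $2\kappa$.*

*(c) $\sum_{t\le T}w_t^2\le\sum_{t\le T}(D_tg_t)^2$.*

*Proof.* The sequence $\hat v_t$ is non-decreasing. Induction gives $|m_t|\le M_t$ and $(1-\beta_2)M_t^q\le\hat v_t\le M_t^q$. This proves (a), and in particular $D_tM_t\le\kappa$. For (b), sum the identity

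$$(D_{t-1}-D_t)M_{t-1}M_t=D_{t-1}M_{t-1}^2-D_tM_t^2+(D_{t-1}M_{t-1}+D_tM_t)(M_t-M_{t-1}).$$

For (c), part (a) gives $|w_t|\le\beta|w_{t-1}|+h|D_tg_t|$. By convexity, $w_t^2\le\beta w_{t-1}^2+h(D_tg_t)^2$, and we sum over $t$. □

We use the auxiliary sequence of Yang et al. (2016), namely $z_t=x_t-\alpha\beta w_{t-1}/h$. It satisfies $z_1=x_1$ and $z_{t+1}=z_t-\alpha e_t$, where

$$e_t=\frac{w_t-\beta w_{t-1}}h=D_tg_t+\frac\beta h(D_t-D_{t-1})m_{t-1}.$$

Note that $\|e_t\|_\infty\le2\kappa/h$. Put $S=\sum_{t\le T}\|D_tg_t\|^2$. Lemma 3(c) gives $\sum_t\|e_t\|^2\le4S/h^2$. By the Cauchy–Schwarz inequality, Lemma 3(a) and Hölder's inequality,

$$\sum_{t\le T}\Big(\frac{\|w_{t-1}\|\|e_t\|}h+\|e_t\|^2\Big)\le\frac{6S}{h^2},\qquad S\le\kappa^2\sum_{t,i}|g_{t,i}|^{2-2\theta}\le\kappa^2T^\theta\sum_i\|g_{1:T,i}\|^{2-2\theta}.\tag{12}$$

Next we separate $D_t$ from $g_t$ by the clipping device of Cutkosky (2019), applied only in the analysis. Let $\tilde g_t$ be $g_t$ clipped to $[-M_{t-1},M_{t-1}]$, so that $|g_t-\tilde g_t|=M_t-M_{t-1}$. Write $\mathbb E_t$ for expectation given $\xi_1,\dots,\xi_{t-1}$, and define

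$$\mu_t=\mathbb E_t\tilde g_t,\qquad\delta_t=\nabla f(x_t)-\mu_t,\qquad Q_t=\langle\mu_t,D_{t-1}\mu_t\rangle.$$

We have $|\mu_t|\le M_{t-1}$, and $D_{t-1}\ge1$ wherever $\mu_t\ne0$. The entries of $\mu_t$ and $\nabla f(x_t)$ lie in $[-1,1]$, and $|\delta_t|\le\mathbb E_t(M_t-M_{t-1})$. Therefore

$$\|\nabla f(x_t)\|^2\le Q_t+2\|\delta_t\|_1,\qquad\mathbb E\sum_t\|\delta_t\|_1\le d.\tag{13}$$

The remainder $\rho_t=e_t-D_{t-1}\tilde g_t$ equals $D_t(g_t-\tilde g_t)+(D_t-D_{t-1})(\tilde g_t+\beta m_{t-1}/h)$. Hence

$$|\rho_t|\le D_t(M_t-M_{t-1})+\frac1h(D_{t-1}-D_t)M_{t-1}\le\frac{2\kappa}hM_t^{1-\theta}.$$

Put $R_t=\langle M_t,|\rho_t|\rangle$. The first of these inequalities and Lemma 3(b) give $\sum_tR_t\le3\kappa d/h$.

Since $\mathbb E_te_t=D_{t-1}\mu_t+\mathbb E_t\rho_t$ and $\nabla f(x_t)=\mu_t+\delta_t$,

$$\langle\nabla f(x_t),\mathbb E_te_t\rangle\ge Q_t-\mathbb E_tR_t-\frac{2\kappa}h\|\delta_t\|_1.\tag{14}$$

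Now apply Lemma 2 with $7b$ in place of $b$, first to $(a,y,A)=(D_{t-1}\mu_t,\mu_t,\kappa)$ and then to $(\rho_t,M_t,2\kappa/h)$. With $B=d^{\theta/2}b^{2-\theta}$, this gives

$$7b\|\mathbb E_te_t\|\le\frac12Q_t+\frac12\mathbb E_tR_t+\frac{147\kappa B}h.\tag{15}$$

Finally, $x_t$ and $z_t$ are determined by $\xi_1,\dots,\xi_{t-1}$, so Lemma 1 yields

$$\frac{\mathbb E_t\phi(z_{t+1})-\phi(z_t)}\alpha\le-\langle\nabla f(x_t),\mathbb E_te_t\rangle+7b\|\mathbb E_te_t\|+L\alpha\,\mathbb E_t\Big[\frac{\|w_{t-1}\|\|e_t\|}h+\|e_t\|^2\Big].$$

Insert (14) and (15), sum over $t$, and use (12) and $\phi(z_1)-\inf\phi\le\Delta+b^2/(2L)$. We obtain

$$\frac12\mathbb E\sum_tQ_t\le\frac{\Delta+b^2/(2L)}\alpha+\frac{13\kappa d}{2h}+\frac{147\kappa BT}h+\frac{6L\alpha}{h^2}\mathbb ES.$$

Together with (13) and the bound on $S$ in (12), this proves (7). □

## C PROOF OF THEOREM 2

In each construction, one coordinate $U$ descends a slope $\epsilon$ while other coordinates raise the objective. The iterates then stay above the level at which the objective flattens.

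### C.1 Common tools

**Lemma 4.** *Let $F$ be $(\omega/2)$-smooth, with $F(0)=0$ and $\epsilon\le\|\nabla F\|\le C_1\epsilon$ everywhere. Let $N:\mathbb R^d\to[-\frac1{10},\frac1{10}]^d$. Run (4) from $x_1=0$ with $g_t=\nabla F(x_t)+\xi_tN(x_t)$, where the $\xi_t$ are independent uniform signs. Suppose that $\min_{t\le T}F(x_t)\ge-\Delta/2$ with probability at least $1/4$. If $\epsilon$ is below a threshold depending only on $C_1,\Delta,\omega$, then Game fails at level $\epsilon$.*

*Proof.* Define $\Psi$ by $\Psi(0)=0$, with $\Psi'=1$ on $[-\Delta/2,\infty)$, $\Psi'=0$ on $(-\infty,-\Delta]$, and $\Psi'$ linear in between. Put $f=\Psi\circ F$, so that $f(0)-\inf f\le\Delta$. For $s=\|x-y\|$ and small $\epsilon$, (3) with $R=1$ gives

$$\|\nabla f(x)-\nabla f(y)\|\le\omega(s)/2+C_1\epsilon\min\{1,2C_1\epsilon s/\Delta\}\le\omega(s).$$

It remains to realize the noise by sample functions. The set $\mathcal X$ of possible values of $x_1,\dots,x_T$ is finite. Choose a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(1)=1$, $\psi=0$ on $[2,\infty)$ and $|\psi'|\le2$. The function $\Lambda(x)=\psi\big(\sum_i(x_i^2+d^{-2})^{1/2}\big)$ satisfies $\Lambda(0)=1$ and $|\partial_i\Lambda|\le2$, and it vanishes for $\|x\|_1\ge2$. Set

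$$f(x;\xi)=f(x)+\xi\sum_{y\in\mathcal X}\Lambda\big((x-y)/\delta\big)\langle N(y),x-y\rangle,$$

with $\delta$ so small that the summands have disjoint supports. The sum has gradient $N(y)$ at each $y\in\mathcal X$, and its partial derivatives are at most $(1+4)/10$ in magnitude. So Assumption 1 holds once $C_1\epsilon\le1/2$.

On the event in the hypothesis, the run on this problem coincides with the given run by induction. On that event $\nabla f(x_t)=\nabla F(x_t)$ for all $t\le T$. □

We use two further devices.

*Freezing.* Put $\gamma=(1-\beta_2)^{1/q}$. If a coordinate has $|g_1|=a/\gamma$ and $|g_t|\le a$ afterwards, then $\hat v_t=a^q$ for all $t\ge1$. Its preconditioner is then the constant $a^{-\theta}$. Yang et al. (2023) also use noise to inflate the denominator of an AMSGrad-type method.

*Clocks.* A coordinate that always receives the gradient $-a<0$ visits deterministic points $0=Z_1<Z_2<\cdots$, with gaps

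$$\ell_t(a)=\alpha_t(1-\beta^t)(1-\beta_2^t)^{-p}a^{1-\theta}.$$

As in the examples of Cartis et al. (2010), we may alter the function between these points. The *clock* with slope $a$, height $K$ and bump set $\mathcal L\subseteq\{1,\dots,T\}$ is the function $\chi$ with $\chi(0)=0$ and

$$\chi'(Z)=-a+K\sum_{t\in\mathcal L}\sin^2\Big(\frac{\pi(Z-Z_t)}{\ell_t(a)}\Big)\mathbf 1\{Z_t\le Z\le Z_{t+1}\}.$$

It satisfies $\chi'(Z_t)=-a$ and

$$\chi(Z_{t+1})-\chi(Z_t)=\big(\tfrac K2\mathbf 1\{t\in\mathcal L\}-a\big)\ell_t(a).\tag{16}$$

Its derivative takes values in $[-a,K-a]$ and has Lipschitz constant at most $\pi K/\min_{t\in\mathcal L}\ell_t(a)$.

Below, coordinates that do not appear in $F$ receive no noise and never move.

### C.2 Proof of (iii)

Take $N=0$ and $F=-\epsilon U+\chi(Z)$, where the clock has slope $a\le\epsilon/4$, height $\epsilon$ and a bump at every step. By (16), step $t$ changes $F$ by at least $\epsilon\ell_t(a)/4-\epsilon\ell_t(\epsilon)$.

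Since $\theta>1$, we have $\ell_t(a)\to\infty$ as $a\to0$. Choose $a$ so that $\ell_t(a)\ge\max\{\pi,4\ell_t(\epsilon)\}$ for all $t\le T$. Then $F(x_t)\ge0$ for all $t\le T$. Moreover $\epsilon\le\|\nabla F\|\le2\epsilon$ and $\|\nabla F(x)-\nabla F(y)\|\le\epsilon\min\{1,\|x-y\|\}$. By (3), Lemma 4 applies for small $\epsilon$. □

### C.3 Scales for (i) and (ii)

Let $n=\lfloor(d-1)/3\rfloor\ge d/6$. For constants $\tau\in(0,1]$ and $C_0\ge1$ specified below, define $c$, $R$ and $r$ by

$$\tau nc^{2-\theta}=\epsilon^2,\qquad R=\omega^{-1}(C_0b_\epsilon),\qquad r=R/\sqrt n.$$

By (5), $(\sqrt nc)^{2-\theta}=(d/n)^{\theta/2}b_\epsilon^{2-\theta}/\tau$. Consequently

$$b_\epsilon\le\sqrt nc\le\frac{3b_\epsilon}\tau,\qquad ncr\le\frac{3b_\epsilon R}\tau,\qquad ncr\,c^{2-2\theta}\le\frac{6R\epsilon^4}{\tau^2db_\epsilon}.\tag{17}$$

For $C\ge C_0$ we have $Cb_\epsilon\le b_{C\epsilon}\le C^2b_\epsilon$, and so

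$$\mathcal S(C\epsilon)\le\frac\Delta{Cb_\epsilon R},\qquad\mathcal T(C\epsilon)\le\frac{\Delta db_\epsilon}{C^2\epsilon^4R}.\tag{18}$$

In both parts, $F+\epsilon U$ will be a sum of $n$ identical functions of disjoint blocks of coordinates. Each will have gradient norm at most $K_0c$ and a $(K_0c/r)$-Lipschitz gradient, for a constant $K_0$ independent of $C_0$. By (3) and (17),

$$\|\nabla F(x)-\nabla F(y)\|\le2K_0\sqrt nc\,\min\{1,\|x-y\|/R\}\le\frac{6K_0}{\tau C_0}\,\omega(\|x-y\|).$$

We take $C_0=\max\{1,12K_0/\tau\}$. For $\epsilon\le\Gamma$ we also have $\epsilon\le\|\nabla F\|\le(1+3K_0/\tau)\epsilon$. Thus $F$ meets the conditions of Lemma 4.

Put $\sigma=\gamma/20$ and $D=\sigma^{-\theta}\ge1$, and assume $\epsilon\le\sigma$. The coordinate $U$ receives noise only at the origin, where the $U$-entry of $N$ is $\epsilon+1/20$. The clocks prevent any return to the origin.

From now on we condition on $\xi_1=1$, which has probability $1/2$. The first gradient of $U$ is then $\sigma/\gamma$, and all later ones equal $-\epsilon$. Its preconditioner is frozen at $D$, and its momentum is at least $-(1-\beta^t)\epsilon$. Therefore

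$$\epsilon(U_{t+1}-U_t)\le D\alpha_t(1-\beta^t)\epsilon^2.\tag{19}$$

### C.4 Proof of (ii)

Take $\tau=1$ and $F=-\epsilon U+\sum_{k=1}^n\chi(Z^k)$, with no further noise. The clock has slope $c$, height $2(1+D)c$ and bump set $\{t:\ell_t(c)\ge r\}$. The constant $K_0$ then depends only on $D$.

The right side of (19) is at most $Dnc\,\ell_t(c)$. By (16), $F$ does not decrease at a step in the bump set, and it decreases by at most $(1+D)ncr$ at any other step. For $T\le\mathcal S(C\epsilon)$, (17) and (18) bound the total decrease by $3(1+D)\Delta/C$. This is at most $\Delta/2$ for large $C$, and Lemma 4 applies. □

### C.5 Proof of (i)

Here we let position-dependent noise drive a coordinate uphill. In physics this mechanism is known as a Brownian ratchet (Büttiker (1987)).

**The objective.** Let $J=[-\pi/6,\pi/6]+2\pi\mathbb Z$. Fix a smooth $2\pi$-periodic function $P$ with $P(0)=0$ and $P'=-2$ outside $J$. Let $A\ge3$ be an absolute constant that bounds $|P|$, $1+|P'|$ and $|P''|$. Define

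$$\zeta=\frac h{4A},\qquad\lambda=\frac\zeta A,\qquad\tau=\frac\zeta{\kappa+D},$$

$$K_1^2=\frac{4(A+4\zeta)}{\lambda h^2},\qquad K_2=\frac{4K_1^2}{\sigma^2},\qquad K_3=\frac{2A}{h\gamma},$$

and choose $\eta\in(0,1]$ with $\big(\frac{5A}{h\gamma}+\frac{2K_1}h\big)\sqrt\eta\le\frac\pi6$. These constants depend only on $p,q,\beta_1,\beta_2$. We take $\epsilon$ so small that $Ac\le\sigma/2$.

Put $s_t=\alpha_tc^{1-\theta}$, and let $t_0\ge2$ be the least integer with $\beta^{t_0-1}\le c$. Call step $t$

- *large* if $s_t>\eta r$;
- *active* if $t>t_0$ and $K_2rc^{2-2\theta}\le s_t\le\eta r$.

Let $\chi$ be the clock with slope $\tau c$, height $4K_3c/(h\tau)$ and bumps at the large steps. Its gaps satisfy $h\tau s_t\le\ell_t(\tau c)\le\kappa s_t$. Define

$$F=-\epsilon U+\sum_{k=1}^n\Big[cY^k+crP\Big(\frac{X^k+Y^k}r\Big)+\chi(Z^k)\Big].$$

Every bump has length at least $h\tau\eta r$, so $F$ has the form required in C.3.

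All blocks will follow the same path, so we drop the index $k$ and write $\varphi=(X+Y)/r$. The derivatives $\partial_XF$ and $\partial_YF$ are at most $Ac$ in magnitude, and $\partial_YF=-c$ when $\varphi\notin J$. Thus $Y$ is pushed up its average slope whenever the phase $\varphi$ lies outside $J$. The noise will make visits to $J$ short.

**The noise.** Choose the remaining entries of $N(0)$ so that, when $\xi_1=1$, the first gradient is $\sigma/\gamma$ in each $X^k$ and $Ac/\gamma$ in each $Y^k$. The clocks receive no noise.

At a point whose first block has $\varphi\in J$ and $Z=Z_t$ for an active $t$, let every $X^k$-entry of $N$ equal

$$\sigma_t=\frac{K_1\sqrt{s_tr}}{\alpha_tD}=\frac{K_1c^{1-\theta}}D\sqrt{\frac r{s_t}}\le\frac\sigma2.$$

All other entries and values of $N$ are zero, so $\|N\|_\infty\le1/10$. Because the step sizes are non-increasing, $\sigma_t$ is non-decreasing along the active steps.

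By freezing, the preconditioners of $X$ and $Y$ are the constants $D$ and $D'=(Ac)^{-\theta}\ge D$. They satisfy

$$\alpha_tDAc\le\alpha_tD'Ac\le As_t,\qquad\alpha_tD'c\ge s_t/A.\tag{20}$$

**Removing the momentum.** Let $\bar\alpha_t=h\sum_{j=t}^T\beta^{j-t}\alpha_j$, which lies in $[h\alpha_t,\alpha_t]$. Define

$$\bar X_t=X_t-\frac\beta h\bar\alpha_tDm^X_{t-1},\qquad\bar Y_t=Y_t-\frac\beta h\bar\alpha_tD'm^Y_{t-1},\qquad\bar\varphi_t=\frac{\bar X_t+\bar Y_t}r.$$

The identity $\bar\alpha_t=h\alpha_t+\beta\bar\alpha_{t+1}$ gives

$$\bar X_{t+1}=\bar X_t-\bar\alpha_tDg_t^X,\qquad\bar Y_{t+1}=\bar Y_t-\bar\alpha_tD'g_t^Y.$$

Since $|m^Y_{t-1}|\le Ac/\gamma$, (20) gives

$$|\bar Y_t-Y_t|\le\frac{As_t}{h\gamma}\le K_3s_1.\tag{21}$$

At an active step, $|m^X_{t-1}|\le\beta^{t-2}+Ac+\sigma_t\le2Ac+\sigma_t$. So both $h|\bar X_t-X_t|$ and $r|\bar\varphi_{t+1}-\bar\varphi_t|$ are at most $2As_t+K_1\sqrt{s_tr}$. By (21) and the choice of $\eta$, every active step satisfies

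$$|\bar\varphi_t-\varphi_t|+|\bar\varphi_{t+1}-\bar\varphi_t|\le\pi/6.\tag{22}$$

**A potential that rises on average.** Define

$$V_t=\bar Y_t-\lambda r\cos\bar\varphi_t,\qquad\Phi_t=V_t+\frac{\chi(Z_t)}c-\frac{\epsilon U_t}{nc}.$$

By (16), (19) and the choice of $\tau$, the last two terms of $\Phi_t$ together change at step $t$ by at least

$$-\zeta s_t+2K_3s_t\mathbf 1\{t\text{ is large}\}.\tag{23}$$

Consider first an active step with $\varphi_t\notin J$. There is no noise, and (20) gives $\bar Y_{t+1}-\bar Y_t\ge hs_t/A=4\zeta s_t$ and $r|\bar\varphi_{t+1}-\bar\varphi_t|\le2As_t$. Hence $V_{t+1}-V_t\ge2\zeta s_t$.

Consider next an active step with $\varphi_t\in J$, and put $\delta=\bar\varphi_{t+1}-\bar\varphi_t$. By (22), the cosine is at least $1/2$ between $\bar\varphi_t$ and $\bar\varphi_{t+1}$. Taylor's theorem gives

$$\cos\bar\varphi_t-\cos\bar\varphi_{t+1}\ge\delta\sin\bar\varphi_t+\delta^2/4.$$

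We have $|\mathbb E_t\delta|\le2As_t/r$ and $\mathbb E_t\delta^2\ge(\bar\alpha_tD\sigma_t/r)^2\ge h^2K_1^2s_t/r$. Therefore

$$\mathbb E_tV_{t+1}-V_t\ge\big(-A-2\zeta+\lambda h^2K_1^2/4\big)s_t=2\zeta s_t.$$

A function of one sign is affine in that sign. The two possible values of $V_{t+1}$ differ by at most $2\lambda K_1\sqrt{s_tr}$. With (23), both kinds of active step thus satisfy

$$\Phi_{t+1}-\Phi_t\ge\zeta s_t+a_t\xi_t,\qquad a_t^2\le K_1^2rs_t,$$

where $a_t$ is determined by the past. Put $a_t=0$ at inactive steps, and let $\vartheta=2\zeta/(K_1^2r)$, so that $\vartheta a_t^2/2\le\zeta s_t$. The process

$$\exp\Big(-\vartheta\sum_{j\le t}a_j\xi_j-\frac{\vartheta^2}2\sum_{j\le t}a_j^2\Big)$$

is a nonnegative supermartingale that starts at one. By Ville's maximal inequality, it stays below $2$ with conditional probability at least $1/2$. On that event, the active steps up to any time contribute at least $-K_1^2r/(2\zeta)$ to $\Phi$.

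**The inactive steps.** At an inactive step $t\ge2$ there is no noise, so $V_{t+1}-V_t\ge-(A+2\zeta)s_t$. At the first step, $V_2-V_1\ge-As_1/\gamma-r$. With (23), every inactive step satisfies

$$\Phi_{t+1}-\Phi_t\ge-K_3s_t+2K_3s_t\mathbf 1\{t\text{ is large}\}-r\mathbf 1\{t=1\}.$$

Apart from the single term $-r$, each large step therefore gains at least $K_3s_t$. The steps that are neither large nor active lose at most $K_3r(t_0+K_2Tc^{2-2\theta})$ in total.

**Conclusion.** We have $\Phi_1\ge-r$. For $t\ge2$, (21) gives

$$\frac{F(x_t)}{nc}\ge\Phi_t-K_3s_1-(A+1)r.$$

If step $1$ is large, its gain cancels the term $K_3s_1$. Otherwise that term is at most $K_3r$. Hence, with unconditional probability at least $1/4$,

$$\min_{t\le T}F(x_t)\ge-K_4\,ncr\,\big(t_0+Tc^{2-2\theta}\big),$$

where $K_4$ depends only on $p,q,\beta_1,\beta_2$.

Since $t_0=O(1+\log(1/c))$, we have $ncrt_0\to0$ as $\epsilon\to0$. For $T\le\mathcal T(C\epsilon)$, (17) and (18) give $ncrTc^{2-2\theta}\le6\Delta/(\tau C)^2$. The right side is therefore at least $-\Delta/2$ for large $C$ and small $\epsilon$. Lemma 4 completes the proof. □

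## D PROOF OF THEOREM 3

We use $M_t$, $D_t$ and $w_t$ from Appendix B. As in Cutkosky et al. (2023) and Zhang & Cutkosky (2024), we pair each step with the gradient at its endpoint. Put $b=b_\epsilon$, $L=b/\omega^{-1}(b)$ and

$$K=\frac1T\sum_{t=1}^T\mathbb E\langle m_t,w_t\rangle,\qquad W^2=\frac1T\sum_{t=1}^T\mathbb E\|w_t\|^2.$$

The choice of parameters gives

$$dh=\epsilon^2,\qquad T\ge h^{-2},\qquad\frac{\Delta}{\alpha T}\le4\kappa\epsilon^2,\qquad L\alpha\le\frac{b^2}{4\kappa\epsilon^2}.$$

Firstly, we bound $K$ and $W$. In each coordinate, expanding $m_{t+1}^2$ and using Lemma 3(a) gives

$$D_{t+1}m_{t+1}^2\le\beta^2D_tm_t^2+2\beta h\big[w_tg_{t+1}+(D_t-D_{t+1})M_tM_{t+1}\big]+h^2\kappa.$$

Sum over $t=0,\dots,T$ and over the coordinates, apply Lemma 3(b), and divide by $hT$. Taking expectations,

$$(1+\beta)K\le\frac{2\beta}T\sum_{t=1}^T\mathbb E\langle w_t,\nabla f(x_{t+1})\rangle+\kappa d\Big(\frac4T+h\Big).$$

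By (11) with $y=x_{t+1}$ and $z=x_t$,

$$\langle w_t,\nabla f(x_{t+1})\rangle\le\frac{f(x_t)-f(x_{t+1})}\alpha+b\|w_t\|+L\alpha\|w_t\|^2.$$

Since $2\beta\le1+\beta$, it follows that $K\le9\kappa\epsilon^2+bW+L\alpha W^2$.

Lemma 2 applies with $(a,y,A)=(w_t,m_t,\kappa)$ and $B=\epsilon^2$. Averaging it gives $b^2W^2\le\kappa\epsilon^2(\kappa\epsilon^2+K)$. Thus $bW\le\kappa\epsilon^2+K/2$ and $L\alpha W^2\le(\kappa\epsilon^2+K)/4$. We conclude that

$$K\le41\kappa\epsilon^2,\qquad bW\le7\kappa\epsilon^2,\qquad\alpha W/h\le2\omega^{-1}(\epsilon).\tag{24}$$

Secondly, we pass from the momentum to the gradient. Write

$$\nabla f(x_t)=m_t+h\sum_{j\le t}\beta^{t-j}\big(\nabla f(x_j)-g_j\big)+\beta^t\nabla f(x_t)+h\sum_{j\le t}\beta^{t-j}\big(\nabla f(x_t)-\nabla f(x_j)\big).$$

We bound the four terms in the norm $\big(\frac1T\sum_t\mathbb E\|\cdot\|^2\big)^{1/2}$.

1. The first term has norm at most $\sqrt K\le7\sqrt\kappa\,\epsilon$, because $D_t\ge1$ wherever $m_t\ne0$.
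2. The second has norm at most $\sqrt{hd}=\epsilon$, by orthogonality of martingale differences.
3. The third has norm at most $\sqrt{d/(hT)}\le\epsilon$.
4. By (3) with $R=\omega^{-1}(\epsilon)$, the fourth is bounded at time $t$ by
$$\epsilon+\frac{\epsilon}{\omega^{-1}(\epsilon)}\,h\sum_{j\le t}\beta^{t-j}\|x_t-x_j\|\le\epsilon+\frac{\epsilon\alpha}{\omega^{-1}(\epsilon)}\sum_{i<t}\beta^{t-i}\|w_i\|.$$
By Young's convolution inequality and (24), its norm is at most $\epsilon+\epsilon\alpha W/(h\,\omega^{-1}(\epsilon))\le3\epsilon$.

The four bounds add up to at most $12\sqrt\kappa\,\epsilon$. Squaring proves the theorem. □
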